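# Active Learning with Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active learning reduces annotation cost by labeling only informative examples. When examples stay on personal devices, the decision to label one is itself sensitive. We determine how much active learning can save under $\varepsilon$-local differential privacy (LDP). For $d$-dimensional halfspaces with an isotropic log-concave marginal and $\varepsilon\le1$, passive learning to accuracy $\alpha$ takes $\Theta(d^2/(\varepsilon^2\alpha^2))$ labels. The same holds for active learning if the server sees who labels. We give a stochastic gradient protocol that hides this decision and uses $O(d^2/(\varepsilon\alpha))$ labels, with an optimal number of users. This label cost is optimal up to a constant when a fraction of order $\alpha$ of the labels may be corrupted, and up to $\sqrt{\log d}$ for noiseless labels. The lower bounds allow arbitrarily many users and full interaction. We also find the label complexity of Hölder-smooth classification up to one logarithm. Finally, for any hypothesis class and fixed marginal, a sequential protocol can at best reduce the passive sample size to its square root.

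## 1 Introduction

Unlabeled data are often plentiful, while a label requires a user's attention or a laboratory test. Active learning exploits this imbalance. For homogeneous halfspaces under isotropic log-concave distributions, labeling only points near the current boundary lowers the label cost from about $d/\alpha$ to about $d\log(1/\alpha)$ (Balcan et al., 2007; Balcan and Long, 2013). The improvement survives label noise (Awasthi et al., 2017; Zhang and Li, 2021).

Private active learning has been studied with a trusted curator. Balcan and Feldman (2013) show that the exponential improvement is compatible with differential privacy of the output. Beimel et al. (2015) distinguish this guarantee from one that also covers the choice of examples to label, and prove a lower bound for the latter. Ghassemi et al. (2016) randomize that choice in an online learner. In these works the curator sees the unlabeled examples.

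Under LDP the server sees only privatized messages. The number of *users* needed in this model is well studied (Kasiviswanathan et al., 2011; Duchi et al., 2018; Berrett and Butucea, 2019), and the statistical queries of Balcan and Feldman can be answered locally. However, a lower bound on users says little about labels, since an active protocol may contact many users who label nothing. To our knowledge, the basic question has remained open: how many *labels* does locally private learning require, and does the exponential improvement survive? We answer it for the standard parametric and nonparametric models.

| Problem | Protocol | Labels | Result |
|---|---|---|---|
| Halfspaces | Non-private, active | $\tilde O(d\log(1/\alpha))$ | Balcan and Long (2013) |
| Halfspaces | LDP, passive or visible reads | $\Theta(d^2/(\varepsilon^2\alpha^2))$ | Theorems 3.1, 3.2 |
| Halfspaces, corruption $c\alpha$ | LDP, hidden reads | $\Theta(d^2/(\varepsilon\alpha))$ | Theorems 3.1, 3.3(a) |
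| Halfspaces, noiseless | LDP, hidden reads | $d^2/(\varepsilon\alpha)$, up to $\sqrt{\log d}$ | Theorems 3.1, 3.3(b) |
| Hölder | Non-private, active | $\alpha^{-(2\beta+d-\beta\rho)/s}$ | Minsker (2012) |
| Hölder | LDP, passive | $\varepsilon^{-2}\alpha^{-(2\beta+2d)/s}$ | Berrett and Butucea (2019) |
| Hölder | LDP, hidden reads | $\varepsilon^{-1}\alpha^{-(2\beta+2d-\beta\rho)/s}$ | Theorems 4.1, 4.2 |

*Table 1. Label complexity for $\varepsilon\le1$. In the Hölder rows, $\beta$ is the smoothness, $\rho$ is the margin exponent and $s=\beta(1+\rho)$. Those rows omit logarithms, and the cited papers use slightly different regularity conditions.*

**Contributions.**

1. We give protocols in which users who do not label send a dummy message. Han et al. (2021) used dummy updates, together with private stochastic gradient descent (SGD), to conceal the arm pulled in a bandit. Here they conceal the decision to label. Our halfspace protocol takes $O(d)$ time and one ternary message per user.

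2. We prove lower bounds that charge a protocol only for the labels it reads. Noiseless halfspaces are the hardest case, because Fisher information per label is unbounded at a sharp boundary. We replace the sign function by a polynomial. The polynomial is not a valid regression function, but privacy makes it induce a valid law on transcripts.

3. We show that a sequential protocol reading $m$ labels under a known marginal can be simulated passively with $O(e^\varepsilon m^2)$ users. Thus, for constant $\varepsilon$, no hypothesis class admits exponential savings in this setting.

## 2 Preliminaries

**Notations.** We write $w\cdot x$ and $|w|$ for the Euclidean inner product and norm, and $h_w(x)=\operatorname{sgn}(w\cdot x)$. An example $(X,Y)$ has marginal $P_X$, label $Y\in\{\pm1\}$ and regression function $\eta(x)=\mathbb E[Y\mid X=x]$. For functions of $x$, the inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_1,\|\cdot\|_2$ refer to $P_X$. Unnumbered constants $c,C$ may change between occurrences. Throughout,
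$$\lambda=e^\varepsilon-1,\qquad q=\frac{1-e^{-\varepsilon}}2,\qquad p=\frac1{e^\varepsilon+1}.$$

### 2.1 Local Differential Privacy in Active Learning

There are $n$ users with i.i.d. examples $(X_i,Y_i)$. A protocol has public coins and a bounded number of rounds. In each round the server selects a user on the basis of the transcript so far, and she appends a message from a countable alphabet.

User $i$ may use $X_i$, her private coins and the transcript. She may at any time decide to *read* $Y_i$, after which she may use it in all later messages. The output is a function of the transcript $\tau$, which includes the public coins. The *label cost* is the expected number of users who read.

**Definition 2.1.** A protocol is $\varepsilon$-LDP if, for every value of the public coins, changing one example $(x_i,y_i)$ changes the probability of each transcript by a factor of at most $e^\varepsilon$.

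A protocol is *sequential* if no user is selected twice, and *passive* if all users read. Reads are *hidden* by default, as when a user annotates data on her own device. They are *visible* if the transcript records who has read, as when the server pays for each label. Definition 2.1 then applies to that transcript.

Our algorithms are sequential. The lower bounds in Sections 3 and 4 hold for all protocols.

### 2.2 A Gated Randomizer

Given a gate $a:\mathcal X\to[0,1]$ and a sign function $\varphi:\mathcal X\to\{\pm1\}$, the randomizer $\Psi[a,\varphi]$ acts as follows.

- With probability $q\,a(x)$, read $y$ and send $Z=y\varphi(x)$.
- Otherwise, do not read $y$. Send $+1$ or $-1$ with probability $p$ each, and $0$ with probability $1-2p$.

**Lemma 2.1.** *The randomizer $\Psi[a,\varphi]$ is $\varepsilon$-LDP. It reads with probability $q\,\mathbb Ea(X)$, and*
$$\mathbb E[Z\mid X]=q\,a(X)\varphi(X)\eta(X),\qquad \mathbb P(Z\ne0)\le2p+q\,\mathbb Ea(X).$$

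Labels are saved in two ways. The gate excludes uninformative points, and the factor $q\le\varepsilon/2$ avoids reading labels that the randomizer would discard. That a private randomizer often ignores its input also underlies the privacy blanket of Balle et al. (2019).

## 3 Halfspace Setting

Let $d\ge2$ and $0<\alpha\le1$. A protocol *learns to accuracy $\alpha$* if its output satisfies $|\hat w-w^\star|\le\alpha$ with probability at least $0.9$, where $w^\star$ is the unit normal of the target.

**Assumption 1.** There is $K\ge1$ such that, for all orthonormal $w,u$, the pair $(w\cdot X,u\cdot X)$ has a density that is at least $1/K$ on $[-1/K,1/K]^2$ and at most $K(1+|z|)^{-4}$ at every point $(t,z)$.

Isotropic log-concave laws satisfy this with an absolute $K$, since their planar marginals are bounded below near the origin and decay exponentially (Lovász and Vempala, 2007; Diakonikolas et al., 2020). Our algorithm needs to know $K$ but not $P_X$.

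**Assumption 2.** We have $\eta=\bar\gamma f$, where $\gamma\le\bar\gamma(x)\le\min\{1,\kappa\gamma\}$, $|f|\le1$ and $\|f-h_{w^\star}\|_1\le\nu$.

Here $\gamma>0$ is the signal strength and $\nu$ measures adversarial corruption. Noiseless labels have $\gamma=\kappa=1$ and $\nu=0$. Random classification noise has $\kappa=1$, and Massart noise has $\kappa=1/\gamma$.

Set $J=\lceil\log_2(2/\alpha)\rceil$ and $R=\sqrt{2K^3d}$. For $j=1,\dots,J$, let
$$r_j=2^{1-j},\qquad b_j=\frac{c_1r_j}{\sqrt\kappa},\qquad \delta_j=\frac1{40(J-j+1)^2},$$
$$\mu_j=\frac{q\gamma b_j}d,\qquad v_j=p+qb_j,\qquad s_j=\frac{c_2\delta_j\mu_jr_j}{v_j},\qquad n_j=\Big\lceil\frac{C_2r_j}{s_j\mu_j}\Big\rceil .$$
The constants $c_1,c_2,C_2$ depend only on $K$ and are fixed in Appendix B.

**Algorithm 1: LDP Active SGD**

1. Draw $w$ uniformly from the unit sphere.
2. For $j=1,\dots,J$, repeat the following with $n_j$ fresh users.
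   - **Server side:** Draw a uniform unit vector $\xi$ and publish $(w,\xi)$.
   - **User side:** Send $Z\sim\Psi[a,\varphi]$, where $a(x)=\mathbf 1\{|w\cdot x|\le b_j\}\min\{1,|x|/R\}$ and $\varphi(x)=\operatorname{sgn}(\xi\cdot x)$.
   - **Server side:** Set $G=Z(\xi-(\xi\cdot w)w)$ and $w\leftarrow(w+s_jG)/|w+s_jG|$.
3. Output $w$.

### 3.1 Privacy Guarantee

The server updates after every message and is not told whether it was a dummy.

**Proposition 3.1.** *Algorithm 1 is $\varepsilon$-LDP.*

### 3.2 Label Complexity Analysis

**Theorem 3.1.** *There are $c,C>0$, depending only on $K$, such that the following holds. Under Assumptions 1 and 2, with $\nu\le c\alpha\kappa^{-5/2}$ and $\lambda\alpha\le1$, Algorithm 1 learns to accuracy $\alpha$. Its number of users $n$ and label cost $m$ satisfy*
$$n\le C\,\frac{\kappa d^2e^\varepsilon}{\gamma^2\lambda^2\alpha^2},\qquad m\le C\,\frac{d^2}{\gamma^2}\Big(\frac{\sqrt\kappa}{\lambda\alpha}+\log^3\frac2\alpha\Big).$$

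The logarithmic term is absorbed when $\lambda\le\alpha^{-1/2}$. The random direction $\xi$ plays the role it has in the sphere randomizer of Duchi et al. (2018). The drift calculation follows the planar argument of Diakonikolas et al. (2020).

In the next two theorems, $P_X=\mathcal N(0,I_d)$ is known to the protocol, $\kappa=1$ and $\alpha\le\alpha_0$. The constants $c,\alpha_0>0$ are absolute. We consider any $\varepsilon$-LDP protocol with $n$ users that learns to accuracy $\alpha$, with label cost at most $m$, on every instance of Assumption 2 with the stated parameters.

**Theorem 3.2.** *Let $\nu=0$. Then $n\ge c\,d^2e^\varepsilon/(\gamma^2\lambda^2\alpha^2)$. If reads are visible, then also $m\ge c\,d^2/(\gamma^2\lambda^2\alpha^2)$.*

For $\varepsilon\le1$, running Algorithm 1 with all users reading matches both bounds. Visible reads therefore give no advantage over passive learning.

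**Theorem 3.3.** *The following hold whatever the number of users.*

*(a) If $\nu>0$, then $m\ge c\,\dfrac{d^2\nu}{\gamma^2\lambda\alpha^2}$.*

*(b) If $\nu=0$ and $\varepsilon\le1$, then $m\ge c\,\dfrac{d^2}{\gamma^2\varepsilon\alpha\sqrt{\log d}}$.*

Take $\nu$ to be a small constant multiple of $\alpha$, and let $\lambda\le\alpha^{-1/2}$. The label complexity is then
$$\Theta\Big(\frac{d^2}{\gamma^2(e^\varepsilon-1)\alpha}\Big),$$
and Algorithm 1 is optimal in labels and users simultaneously. Part (b) covers noiseless labels. It also shows that Algorithm 1 is optimal up to $\sqrt{\log d}$ under Massart noise with fixed $\gamma$.

## 4 Nonparametric Setting

In this section $d\ge1$ and $\varepsilon\le1$. A protocol learns to accuracy $\alpha$ if, with probability at least $0.9$, its classifier $\hat h$ has excess risk $\mathbb E[|\eta|\mathbf 1\{\hat h\ne\operatorname{sgn}\eta\}]\le\alpha$. Constants may depend on $d$ and on the parameters of the following assumption.

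**Assumption 3.** The marginal has a density on $[0,1]^d$ with values in $[1/K,K]$. For some $0<\beta\le1$ and $0<\rho\le1/\beta$,
$$|\eta(x)-\eta(x')|\le K|x-x'|_\infty^\beta,\qquad \mathbb P(|\eta(X)|\le t)\le Kt^\rho\quad(t>0).$$

We refine dyadic cells and eliminate those whose label is known, as in Minsker (2012) and Locatelli et al. (2017). A single message contributes to the estimates of all remaining cells. Let
$$b_\ell=2^{-\ell},\qquad n_\ell=\big\lceil C_3q^{-2}b_\ell^{-2\beta-2d}\log(2/\alpha)\big\rceil,$$
and let $L$ be the first level with $b_L^{\beta(1+\rho)}\le c_3\alpha$. Here $c_3$ is a sufficiently small constant and $C_3$ is sufficiently large.

**Algorithm 2: LDP Cell Elimination**

1. Start with the single active cell $[0,1]^d$.
2. For $\ell=0,\dots,L$, use $n_\ell$ fresh users as follows.
   - **Server side:** For each user $t$ and active cell $A$, publish an independent uniform sign $\xi_{t,A}$.
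   - **User side:** Send $Z_t\sim\Psi[a,\varphi_t]$, where $a$ is the indicator of the active region and $\varphi_t=\xi_{t,A}$ on $A$.
   - **Server side:** Compute $\hat S_A=(qn_\ell)^{-1}\sum_tZ_t\xi_{t,A}$. If $|\hat S_A|>(K^2+1)b_\ell^{\beta+d}$, assign $\operatorname{sgn}\hat S_A$ to $A$ and eliminate it. Otherwise replace $A$ by its $2^d$ children.
3. Assign $+1$ to the remaining cells.

### 4.1 Privacy Guarantee

**Proposition 4.1.** *Algorithm 2 is $\varepsilon$-LDP.*

### 4.2 Label Complexity Analysis

**Theorem 4.1.** *Under Assumption 3, Algorithm 2 learns to accuracy $\alpha$ with*
$$n\le C\varepsilon^{-2}\alpha^{-\frac{2\beta+2d}{\beta(1+\rho)}}\log\frac2\alpha,\qquad m\le C\varepsilon^{-1}\alpha^{-\frac{2\beta+2d-\beta\rho}{\beta(1+\rho)}}\log\frac2\alpha .$$

**Theorem 4.2.** *Let $K\ge4d+1$, let $P_X$ be uniform and let $\alpha$ be sufficiently small. Every $\varepsilon$-LDP protocol that learns all instances of Assumption 3 with this marginal to accuracy $\alpha$ has worst-case label cost*
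$$m\ge c\,\varepsilon^{-1}\alpha^{-\frac{2\beta+2d-\beta\rho}{\beta(1+\rho)}}.$$

Privacy thus doubles the dimension in the exponent, while active learning retains its full saving of $\beta\rho$.

## 5 General Hypothesis Classes

The absence of exponential savings is not special to these two models.

**Theorem 5.1.** *Fix $P_X$, a sequential $\varepsilon$-LDP protocol, $m>0$ and $\delta\in(0,1)$. There is a passive sequential $\varepsilon$-LDP protocol with at most $2e^\varepsilon m^2/\delta^3$ users that has the following property. For every $\eta$ under which the original label cost is at most $m$, the two output laws are within total variation distance $2\delta$.*

The order $e^\varepsilon m^2$ cannot be improved. For noiseless Gaussian halfspaces with $d=2$ and $\lambda\le\alpha^{-1/2}$, Theorem 3.1 gives $m=O(1/(\lambda\alpha))$. The proof of Theorem 3.2 shows that even success probability $1/2$ requires $\Omega(e^\varepsilon/(\lambda\alpha)^2)$ users.

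## 6 Conclusion

Local privacy removes the exponential advantage of active learning, but hiding the decision to label preserves a polynomial one. We identified its size for halfspaces and for smooth classification. Some finer questions remain. We do not know whether the factor $\sqrt{\log d}$ in Theorem 3.3(b) can be removed, or what the optimal dependence on $\kappa$ is. We also leave open whether Theorem 5.1 extends to protocols that revisit users.

## Appendix A. Proof of Privacy Guarantees

*Proof of Lemma 2.1.* For every input, each of the outputs $\pm1$ has probability in
$$[(1-q)p,\ (1-q)p+q]=[e^{-\varepsilon}/2,\ 1/2].$$
The probability of output $0$ varies by a factor of at most $1/(1-q)=2/(1+e^{-\varepsilon})\le e^\varepsilon$. The remaining claims follow because the dummy has mean zero and is nonzero with probability $2p$. ∎

*Proof of Propositions 3.1 and 4.1.* Each user sends one message through $\Psi[a,\varphi]$, with $a$ and $\varphi$ determined by the preceding transcript. Changing her example changes one factor of the transcript probability, and Lemma 2.1 bounds that change. ∎

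## Appendix B. Proof of Theorem 3.1

Fix a phase and drop the index $j$. Note that $\alpha/2<r\le1$ and $\mu\le v$. Take $c_1\le1/K$ and $c_2\le0.1$, so that $b\le1/K$ and $s\le r/10$.

Let $E=\{|w\cdot X|\le b\}$. Integrating the density upper bound gives, for every unit $u\perp w$,
$$\mathbb P(E)\le2Kb,\qquad \mathbb E[\mathbf 1_E(u\cdot X)^2]\le2Kb,\qquad \mathbb E[\mathbf 1_E|X|^2]\le2Kbd.\tag{B.1}$$
The last bound follows by summing over an orthonormal basis containing $w$. Also $|G|\le1$, and Lemma 2.1 gives $\mathbb E[|G|^2\mid w]\le2Kv$.

**Lemma B.1.** *For small enough $c_1$ and $c$, there is $c_0=c_0(K)>0$ such that $\mathbb E[G\cdot w^\star\mid w]\ge c_0\mu r$ whenever $r^2/4\le|w-w^\star|^2\le3.99$.*

*Proof.* Write $w^\star=w\cos\theta+u\sin\theta$ with $u\perp w$ a unit vector and $\theta\in(0,\pi)$. Let $z=u\cdot X$ and $D=|w-w^\star|$. Then $\sin\theta=D\sqrt{1-D^2/4}\ge r/40$.

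By rotational symmetry, $\mathbb E[\xi\operatorname{sgn}(\xi\cdot x)]=m_dx/|x|$, where $m_d=\mathbb E|\xi_1|\ge(2d)^{-1/2}$. With $\omega=\min\{1,R/|X|\}$, Lemma 2.1 gives
$$\mathbb E[G\cdot w^\star\mid w]=\frac{qm_d\sin\theta}R\,\mathbb E[\mathbf 1_E\,\omega\eta z].\tag{B.2}$$
On $E$, the signs of $z$ and $w^\star\cdot X$ can differ only if $|z|\le b/\sin\theta$. Assumption 2 therefore implies, on $E$,
$$\omega\eta z\ge\gamma\omega|z|-2\kappa\gamma|z|\mathbf 1\{|z|\le b/\sin\theta\}-\kappa\gamma|z|\,|f-h_{w^\star}|.$$

We integrate the three terms over $E$.

- The event $E\cap\{1/(2K)\le|z|\le1/K\}$ has probability at least $2b/K^2$. By (B.1) and Markov's inequality, $\mathbb P(E,\ |X|>R)\le b/K^2$. The first term thus contributes at least $\gamma b/(2K^3)$.
- The density is at most $K$, so the second term costs at most $4K\kappa\gamma b^3/\sin^2\theta\le6400Kc_1^2\gamma b$.
- By Cauchy–Schwarz and (B.1), the third costs at most $2\kappa\gamma\sqrt{Kb\nu}$.

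Choose $c_1$, and then the constant in $\nu\le c\alpha\kappa^{-5/2}$, so that each cost is at most $\gamma b/(8K^3)$. The second choice is possible because $b\ge c_1\alpha/(2\sqrt\kappa)$. The expectation in (B.2) is then at least $\gamma b/(4K^3)$, which proves the claim. ∎

**Lemma B.2.** *Let $C_2=\max\{1,5/c_0\}$ and let $c_2$ be small enough. If a phase starts with $|w-w^\star|^2\le\min\{4r^2,3.98\}$, it ends with $|w-w^\star|\le r$ with probability at least $1-\delta$.*

*Proof.* Let $\Phi_t=|w_t-w^\star|^2$. Since $G_t\perp w_t$, normalization is the projection onto the unit ball. Hence
$$\Phi_{t+1}\le\Phi_t+U_t,\qquad U_t=-2sG_t\cdot w^\star+s^2|G_t|^2.$$
Call $t$ *regular* if $r^2/4\le\Phi_t\le\min\{4r^2,3.98\}+r^2/100$. At a regular time, $|G_t\cdot w^\star|\le3r|G_t|$. For small $c_2$, Lemma B.1 gives
$$\mathbb E[U_t\mid w_t]\le-2c_0s\mu r+2Ks^2v\le-c_0s\mu r,\qquad \mathbb E[U_t^2\mid w_t]\le Cs^2r^2v.$$

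Let $M$ be the martingale that sums $U_t-\mathbb E[U_t\mid w_t]$ over regular times. Its final variance is at most $Cns^2r^2v\le Cc_2\delta r^4$. For small $c_2$, Doob's inequality gives $\max_t|M_t|\le r^2/200$ with probability at least $1-\delta$.

On this event, any $\ell$ consecutive regular steps increase $\Phi$ by at most $r^2/100-\ell c_0s\mu r$. A run of regular steps starting at time $0$ therefore cannot leave the regular range from above. It cannot last for the whole phase either, because $nc_0s\mu r\ge5r^2$. So $\Phi<r^2/4$ at some time.

One step from below $r^2/4$ leads to $\Phi\le(r/2+s)^2\le0.36r^2$. Any ensuing regular run stays at or below $0.37r^2$. Hence $\Phi\le r^2$ at the end. ∎

*Proof of Theorem 3.1.* The initial angle has density proportional to $\sin^{d-2}\theta$, so $\mathbb P(\theta>\pi-t)\le t/\pi$ for $t\le\pi/2$. The event $|w-w^\star|^2>3.98$ implies $\theta>\pi-0.15$ and thus has probability below $0.05$. Also $\sum_j\delta_j<0.05$. Induction with Lemma B.2 proves the accuracy claim.

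Phase $j$ satisfies
$$n_j\le\frac{Cd^2}{\delta_j\gamma^2}\Big(\frac p{q^2b_j^2}+\frac1{qb_j}\Big),$$
and its label cost is at most $2Kqb_jn_j$ by (B.1). We have $p/q\le2/\lambda$ and $1/q=2e^\varepsilon/\lambda$. Moreover,
$$\sum_j\frac1{\delta_jb_j^2}\le\frac{C\kappa}{\alpha^2},\qquad \sum_j\frac1{\delta_jb_j}\le\frac{C\sqrt\kappa}\alpha,\qquad \sum_j\frac1{\delta_j}\le CJ^3.$$
Summing over phases and using $\lambda\alpha\le1$ gives both bounds. ∎

## Appendix C. Tools for the Lower Bounds

We use the product structure of interactive transcripts, as do Braverman et al. (2016) and Duchi and Rogers (2019). Sums over $\tau$ include averaging over public coins, and impossible transcripts are omitted.

Given the data, a transcript has probability $\prod_iQ_i(\tau\mid x_i,y_i)$. Here $Q_i$ is the probability that user $i$ produces her messages in $\tau$ when the other messages are as in $\tau$. Privacy implies
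$$0<\underline Q_i\le Q_i(\tau\mid x,y)\le e^\varepsilon\underline Q_i,\qquad \underline Q_i=\inf_{x,y}Q_i(\tau\mid x,y).$$
The same holds for prefixes of transcripts, by summing over their completions.

For any $\eta\in L^2(P_X)$, define
$$\Delta_i(x)=\frac{Q_i(\tau\mid x,1)-Q_i(\tau\mid x,-1)}2,\qquad Q_i^\eta=\mathbb E_X\sum_{y=\pm1}\frac{1+y\eta(X)}2Q_i(\tau\mid X,y).$$
Then $|\Delta_i|\le\lambda\underline Q_i/2$ and $Q_i^{\eta+r}=Q_i^\eta+\langle\Delta_i,r\rangle$.

Call $\eta$ *proper* if $|\eta|\le1$, and *admissible* if $Q_i^\eta\ge\underline Q_i/2$ for all $i$ and $\tau$. If $\eta$ is proper and $\lambda\|r\|_1\le1$, then $\eta+r$ is admissible. For admissible $\eta$, put
$$P_\eta(\tau)=\prod_iQ_i^\eta,\qquad g_i=\Delta_i/Q_i^\eta .$$
For proper $\eta$, $P_\eta$ is the actual law of the transcript.

**Lemma C.1.** *Let $\eta$ be admissible.*

*(i) $P_\eta$ is a probability law, and $|g_i|\le\lambda$.*

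*(ii) $\mathbb E_\eta\prod_{i\in S}\langle g_i,r\rangle=0$ for every nonempty set $S$ of users and every $r\in L^2(P_X)$.*

*(iii) If $\eta$ is proper and has label cost at most $m$, then*
$$\mathbb E_\eta\sum_i\|g_i\|_2^2\le\lambda m,\qquad \mathbb E_\eta g_i(x)^2\le\lambda^2e^{-\varepsilon}\quad\text{for all }i,x.$$

*Proof.* For every data set, $\sum_\tau\prod_iQ_i(\tau\mid x_i,y_i)=1$. Integrate each example against the signed measure $\frac{1+y\eta(x)}2P_X(dx)$, which has total mass one. This gives $\sum_\tau P_\eta(\tau)=1$. Admissibility gives positivity and the bound on $g_i$.

For (ii), integrate the examples in $S$ instead against $\frac{yr(x)}2P_X(dx)$, which has total mass zero.

For (iii), observe that
$$\mathbb E_\eta|g_i(x)|=\sum_\tau|\Delta_i(x)|\prod_{j\ne i}Q_j^\eta$$
is the total variation distance between the transcript laws with example $i$ fixed to $(x,1)$ and to $(x,-1)$. Privacy bounds this distance by $1-e^{-\varepsilon}=\lambda e^{-\varepsilon}$.

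Now couple the two runs using the same coins and the same other examples. They agree until user $i$ reads. The distance is therefore also at most $\mathbb P(i\text{ reads}\mid X_i=x)$. Both claims follow from $g_i^2\le\lambda|g_i|$. ∎

**Lemma C.2.** *If $\eta$ and $\eta+r$ are admissible and $\lambda\|r\|_1\le1$, then*
$$\mathrm{TV}(P_\eta,P_{\eta+r})\le3\Big(\mathbb E_\eta\min\Big\{1,\sum_i\langle g_i,r\rangle^2\Big\}\Big)^{1/2}.$$

*Proof.* Put $a_i=\langle g_i,r\rangle\in[-1,1]$, $V=\min\{1,\sum_ia_i^2\}$ and $L_\pm=\prod_i(1\pm a_i)$. Then $L_+=dP_{\eta+r}/dP_\eta$. Both $L_\pm$ are nonnegative, and both have mean one by Lemma C.1(ii).

Since $\sqrt{L_+L_-}\ge\prod_i(1-a_i^2)\ge1-V$, we get $\mathbb E(\sqrt{L_+}-\sqrt{L_-})^2\le2\mathbb EV$. The same inequality gives
$$(1-L_+)_+\le V+\sqrt{L_+}\,\big|\sqrt{L_-}-\sqrt{L_+}\big|.$$
By Cauchy–Schwarz, $\mathrm{TV}=\mathbb E(1-L_+)_+\le\mathbb EV+\sqrt{2\mathbb EV}\le3\sqrt{\mathbb EV}$. ∎

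## Appendix D. Proof of Theorems 3.2 and 3.3

Let $k=d-1$ and $\delta=10^{-3}$. We use the prior
$$u\sim\mathcal N(0,\sigma_0^2I_k),\qquad \sigma_0^2=\frac{(400\alpha)^2}k,\qquad w(u)=\frac{(1,u)}{\sqrt{1+|u|^2}}.$$
For $|u|,|u'|\le1/2$,
$$|u-u'|\le2|w(u)-w(u')|,\qquad 0\le w(u)\cdot w(u')\le e^{-|u-u'|^2/8}.\tag{D.1}$$
The first inequality follows from $u=(w_2,\dots,w_d)/w_1$ and $w_1\ge2/\sqrt5$. The exponential bound then follows from $w\cdot w'=1-|w-w'|^2/2$.

Let $\psi$ be a polynomial or a bounded, continuous, piecewise linear function. Suppose that $\eta_u(x)=\gamma\psi(w(u)\cdot x)$ is admissible for all $u$. The *$\psi$-experiment* draws $u$ from the prior and $\tau$ from $P_{\eta_u}$. Let $I$ be the mutual information between $u$ and $\tau$, and write $T=w(u)\cdot X\sim\mathcal N(0,1)$.

The next lemma combines a Fisher information calculation, as in Barnes et al. (2020), with the log-Sobolev method of Aras et al. (2019).

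**Lemma D.1.** *In the $\psi$-experiment,*
$$I\le\frac{\sigma_0^2\gamma^2}2\,\mathbb E[\psi'(T)^2]\ \mathbb E\sum_i\|g_i\|_2^2,\tag{D.2}$$
$$I\le\frac{\sigma_0^2\gamma^2}2\,\big(\mathbb E|\psi'(T)|\big)^2\ \sup_{u,x}\mathbb E_{\eta_u}\sum_ig_i(x)^2.\tag{D.3}$$

*Proof.* The Gaussian log-Sobolev inequality (Gross, 1975) states that, for positive $C^1$ functions $F$,
$$\mathbb E[F\log F]-\mathbb EF\log\mathbb EF\le\frac{\sigma_0^2}2\mathbb E\frac{|\nabla F|^2}F .$$
Apply it to $F(u)=P_{\eta_u}(\tau)$ and sum over $\tau$. We have $\nabla\log F=\sum_i\langle g_i,\nabla_u\eta_u\rangle$, and the summands are orthogonal by Lemma C.1(ii). Hence
$$I\le\frac{\sigma_0^2}2\,\mathbb E\sum_i|\langle g_i,\nabla_u\eta_u\rangle|^2 .$$

The Jacobian of $w(u)$ has norm at most one and range orthogonal to $w(u)$. For each unit $e\in\mathbb R^k$, we therefore have $e\cdot\nabla_u\eta_u=\gamma\psi'(T)z$, where $z$ is independent of $T$ and $\mathbb Ez^2\le1$. By Cauchy–Schwarz,
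$$|\langle g_i,\nabla_u\eta_u\rangle|^2\le\gamma^2\min\Big\{\|g_i\|_2^2\,\mathbb E\psi'(T)^2,\ \ \mathbb E_X\big[g_i^2|\psi'(T)|\big]\,\mathbb E|\psi'(T)|\Big\}.$$
Taking expectations gives both bounds. ∎

**Lemma D.2.** *Suppose $I\le\delta k$ and $\alpha_0$ is small enough. There are sets $\Gamma_\tau\subseteq\{|u|\le1/2\}$ such that:*

*(i) $\mathbb P(u\notin\Gamma_\tau)\le2\delta$;*

*(ii) the posterior restricted to $\Gamma_\tau$, without renormalization, gives mass at most $8^{-k}$ to every ball of radius $4\alpha$.*

*Consequently $\mathbb P(|\hat w-w(u)|\le\alpha)\le2\delta+1/8$.*

*Proof.* Let $F_\tau$ be the density of the posterior with respect to the prior, and set
$$\Gamma_\tau=\{u:|u|\le1/2,\ F_\tau(u)\le e^{2k}\}.$$
Under the product of the marginals of $u$ and $\tau$, the nonnegative function $F_\tau\log F_\tau-F_\tau+1$ has mean $I$. It is at least $kF_\tau$ when $F_\tau>e^{2k}$. Thus $\mathbb P(F_\tau(u)>e^{2k})\le I/k\le\delta$. Also $\mathbb P(|u|>1/2)\le4(400\alpha)^2\le\delta$. This proves (i).

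A ball of radius $t$ has volume at most $(2\pi et^2/k)^{k/2}$, and so has prior mass at most $(et^2/(k\sigma_0^2))^{k/2}$. For $t=4\alpha$, its restricted posterior mass is at most $(e^{5/2}/100)^k\le8^{-k}$. This proves (ii).

Finally, by (D.1), the set $\{u\in\Gamma_\tau:|\hat w-w(u)|\le\alpha\}$ has diameter at most $4\alpha$. ∎

Let $\psi_\sigma(t)=\max\{-1,\min\{1,t/\sigma\}\}$. It yields proper regression functions, and
$$\mathbb E|\psi_\sigma(T)-\operatorname{sgn}T|\le\sigma,\qquad \mathbb E|\psi_\sigma'(T)|\le1,\qquad \mathbb E\psi_\sigma'(T)^2\le1/\sigma.$$

*Proof of Theorem 3.2.* Replacing $\operatorname{sgn}$ by $\psi_\sigma$ changes the law of the data by at most $n\sigma$ in total variation. For small $\sigma$, the protocol thus succeeds with probability above $2\delta+1/8$ in the $\psi_\sigma$-experiment. Lemma D.2 forces $I>\delta k$. By (D.3) and Lemma C.1(iii),
$$\delta k<\tfrac12\sigma_0^2\gamma^2n\lambda^2e^{-\varepsilon},$$
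which is the first claim.

If reads are visible, then $g_i=0$ on every transcript in which user $i$ does not read. The supremum in (D.3) is therefore at most $\lambda^2(m+n^2\sigma)$. Letting $\sigma\to0$ gives the second claim. ∎

*Proof of Theorem 3.3(a).* Every instance of the $\psi_\nu$-experiment satisfies Assumption 2. Lemma D.2, (D.2) and Lemma C.1(iii) give $\delta k<I\le\sigma_0^2\gamma^2\lambda m/(2\nu)$. ∎

*Proof of Theorem 3.3(b).* Put
$$B=\frac{c'k^2}{\gamma^2\alpha\sqrt{\log d}},$$
where $c'$ is a small absolute constant chosen below. Taking $\alpha_0\le c'$ ensures $B\ge1$. Suppose that $\lambda m\le\delta B/e^2$. We derive a contradiction, which suffices because $\lambda\le2\varepsilon$.

*Step 1: stopping the protocol.* For a transcript prefix, let
$$S=\sum_i\|\Delta_i/\underline Q_i\|_2^2 .$$
This quantity does not depend on $\eta$. For proper $\eta$, we have $S\le e^2\sum_i\|g_i\|_2^2$, since $\varepsilon\le1$.

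As the prefix grows, $g_i(x)$ is half the difference of two likelihood ratio martingales under $P_\eta$. These compare the laws with example $i$ fixed to $(x,\pm1)$ against $P_\eta$. Hence $\sum_i\|g_i\|_2^2$ is a submartingale. By Doob's inequality and Lemma C.1(iii), on each instance $\gamma h_w$ the probability that $S$ ever exceeds $B$ is at most $\delta$.

Stop the protocol with an arbitrary output when $S$ first exceeds $B$. The stopped protocol is $\varepsilon$-LDP and succeeds with probability at least $0.9-\delta$. A message changes one term of $S$, and each term lies in $[0,\lambda^2/4]\subseteq[0,1]$. Thus, for every transcript of the stopped protocol and every admissible $\eta$,
$$S\le2B,\qquad \sum_i\|g_i\|_2^2\le8B.\tag{D.4}$$
We work with this protocol from now on.

*Step 2: a polynomial experiment.* Expand $\operatorname{sgn}=\sum_j\chi_jH_j$ in orthonormal Hermite polynomials. We use the standard identities
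$$H_j'=\sqrt jH_{j-1},\qquad \mathbb E[H_j(w\cdot X)H_l(w'\cdot X)]=\mathbf 1\{j=l\}(w\cdot w')^j,\qquad \sum_j\chi_j^2t^j=\frac2\pi\arcsin t,$$
where $w,w'$ are unit vectors. The last identity gives $\chi_0=0$ and $\chi_j^2\le Cj^{-3/2}$.

Let $N=\lceil\alpha^{-2}\log d\rceil$, $\psi=\sum_{j\le N}\chi_jH_j$ and $r_u(x)=(\operatorname{sgn}-\psi)(w(u)\cdot x)$. Then
$$\mathbb E\psi'(T)^2\le C\sqrt N,\qquad \|r_u\|_2^2\le C/\sqrt N\le C\alpha .$$
For small $\alpha_0$, we have $\lambda\|\gamma r_u\|_1\le1$. So $\eta_u=\gamma h_{w(u)}-\gamma r_u$ is admissible, although it is unbounded.

By (D.2) and (D.4), $I\le C\sigma_0^2\gamma^2B\sqrt N\le Cc'k$. For small $c'$, Lemma D.2 applies to the $\psi$-experiment.

*Step 3: the remainder is undetectable.* We use the near-orthogonality of high-degree Hermite components, familiar from statistical query lower bounds (Diakonikolas et al., 2017). If $u,u'\in\Gamma_\tau$ and $|u-u'|>4\alpha$, then (D.1) gives
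$$|\langle r_u,r_{u'}\rangle|=\sum_{j>N}\chi_j^2\,(w(u)\cdot w(u'))^j\le C\alpha e^{-2N\alpha^2}\le C\alpha/d^2 .$$
For all other pairs, $|\langle r_u,r_{u'}\rangle|\le C\alpha$. Let $\pi_\tau$ be the restricted posterior from Lemma D.2. Part (ii) of that lemma yields
$$\sup_{u\in\Gamma_\tau}\int|\langle r_u,r_{u'}\rangle|\,d\pi_\tau(u')\le C\alpha(8^{-k}+d^{-2})\le C\alpha/k^2 .$$

Consider the operator $A:L^2(P_X)\to L^2(\pi_\tau)$ given by $(AF)(u)=\langle F,r_u\rangle$. The kernel of $AA^*$ is $\langle r_u,r_{u'}\rangle$. Schur's test gives
$$\int\langle F,r_u\rangle^2\,d\pi_\tau(u)\le\frac{C\alpha}{k^2}\|F\|_2^2.\tag{D.5}$$

Admissibility implies $|\langle g_i,r_u\rangle|\le2|\langle\Delta_i/\underline Q_i,r_u\rangle|$. The function $\Delta_i/\underline Q_i$ depends on $\tau$ but not on $u$, so (D.5) applies to it. Using (D.4) and Lemma D.2(i), we obtain in the $\psi$-experiment
$$\mathbb E\min\Big\{1,\sum_i\langle g_i,\gamma r_u\rangle^2\Big\}\le2\delta+\frac{C\gamma^2B\alpha}{k^2}\le3\delta$$
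for small $c'$.

By Lemma C.2 and Jensen's inequality, the prior average of $\mathrm{TV}(P_{\eta_u},P_{\gamma h_{w(u)}})$ is at most $3\sqrt{3\delta}$. The average success probability on the true instances is therefore at most
$$2\delta+1/8+3\sqrt{3\delta}<0.3 .$$
This contradicts Step 1. ∎

## Appendix E. Proof of Results in Section 4.2

*Proof of Theorem 4.1.* Let $S_A=\mathbb E[\eta\mathbf 1_A]$. Given the earlier levels, the variables $Z_t\xi_{t,A}$ are independent over $t$, lie in $[-1,1]$ and have mean $qS_A$. There are at most $2^{dL+1}$ cells, a number polynomial in $1/\alpha$. For large $C_3$, Hoeffding's inequality and a union bound give
$$|\hat S_A-S_A|\le b_\ell^{\beta+d}$$
at all levels and active cells, except with probability $0.1\,b_L^{\beta\rho}$.

On this event, an eliminated cell has $|S_A|>K^2b_\ell^{\beta+d}$. The mean of $\eta$ on it exceeds $Kb_\ell^\beta$ in absolute value. By smoothness, the assigned sign is correct throughout the cell.

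A surviving cell has $|S_A|\le(K^2+2)b_\ell^{\beta+d}$, and hence $|\eta|\le Cb_\ell^\beta$ on it. The margin condition bounds the total mass of surviving cells by $Cb_\ell^{\beta\rho}$. The final excess risk is thus at most $Cb_L^{\beta(1+\rho)}\le\alpha$ for small $c_3$.

Including the failure event, the expected mass of the active region at level $\ell$ is at most $Cb_\ell^{\beta\rho}$. The label cost is therefore at most $C\sum_\ell qn_\ell b_\ell^{\beta\rho}$. This sum and $\sum_\ell n_\ell$ are each bounded by a constant times their last term. Since $q\asymp\varepsilon$, the claims follow. ∎

*Proof of Theorem 4.2.* Let $b$ be small with $1/b$ an integer, and put $W=b\lceil b^{\beta\rho-1}\rceil\in[b^{\beta\rho},2b^{\beta\rho}]$. Partition $\{x_1\le W\}$ into $k=W/b^d$ cubes $A_j$ of side $b$. For $v\in\{\pm1\}^k$, define
$$f_j(x)=\operatorname{dist}_\infty(x,\mathbb R^d\setminus A_j)^\beta,\qquad \eta_v(x)=\sum_jv_jf_j(x)+(x_1-W)_+^\beta .$$
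Each $\eta_v$ is proper and has Hölder constant at most $3$. Since $\beta\rho\le1$, for $t\le1$ we have
$$\mathbb P(|\eta_v|\le t)\le t^{1/\beta}+2dW\min\{1,t^{1/\beta}/b\}\le(4d+1)t^\rho .$$
So Assumption 3 holds.

The functions $f_j$ are orthogonal, with $\|f_j\|_2^2\le b^{2\beta+d}$ and $\|f_j\|_1\ge cb^{\beta+d}$. Let $v^j$ be $v$ with coordinate $j$ flipped. For small $b$, we have $\lambda\|2f_j\|_1\le1$. Lemma C.2, Jensen's and Bessel's inequalities, and Lemma C.1(iii) give
$$\frac1k\sum_j\mathrm{TV}(P_{\eta_v},P_{\eta_{v^j}})\le3\sqrt{\frac{4b^{2\beta+d}\lambda m}k}.$$
If $m\le c\,\varepsilon^{-1}b^{\beta\rho-2\beta-2d}$, the right side is at most $0.1$. For uniform $v$, every estimator of $v$ then errs on an expected fraction of at least $0.45$ of the coordinates.

Take $\hat v_j=\operatorname{sgn}\langle\hat h,f_j\rangle$. Each wrong coordinate contributes at least $\|f_j\|_1/2$ to the excess risk. Choose $b\asymp\alpha^{1/(\beta(1+\rho))}$ so that $k\|f_1\|_1\ge20\alpha$. Whenever the protocol succeeds, the fraction of wrong coordinates is at most $0.1$. Its expectation is therefore at most $0.2$, a contradiction. ∎

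## Appendix F. Proof of Theorem 5.1

At a given step, let $Q(z\mid x,y)$ be the channel applied by the next user. Define
$$Q^0(z)=\mathbb E_X\frac{Q(z\mid X,1)+Q(z\mid X,-1)}2,\qquad g_z(x)=\frac{Q(z\mid x,1)-Q(z\mid x,-1)}{2Q^0(z)} .$$
Both are determined by $P_X$ and the transcript. The true message law is $Q^0(z)(1+\langle g_z,\eta\rangle)$. By the coupling in Lemma C.1, $\mathbb E_{z\sim Q^0}\|g_z\|_1$ is at most the probability of a read at this step.

*Exact simulation.* We use the rejection sampler of Bassily and Smith (2015). Put $p_0=e^{-\varepsilon}/2$. The server proposes $z\sim Q^0$, and a fresh user accepts with probability $p_0Q(z\mid X,Y)/Q^0(z)\le1/2$. Proposals are repeated until one is accepted.

Acceptance probabilities for two inputs differ by a factor of at most $e^\varepsilon$. Rejection probabilities differ by a factor of at most $2-e^{-\varepsilon}\le e^\varepsilon$. Each answer is therefore $\varepsilon$-LDP.

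A proposal $z$ is accepted with probability $p_0(1+\langle g_z,\eta\rangle)$, so the accepted message has the true law. Each step takes $1/p_0$ proposals in expectation. Applying Wald's identity at each step gives
$$\mathbb E\sum_{\text{proposals}}\|g_z\|_1\le m/p_0.\tag{F.1}$$

*Skipping light proposals.* Call a proposal *light* if $\|g_z\|_1\le t$, where $t=\delta^2/m$. Answer each light proposal with a public $\mathrm{Bernoulli}(p_0)$ coin, contacting no user. Bounding KL divergence by $\chi^2$ divergence,
$$\mathrm{KL}\big(\mathrm{Ber}(p_0(1+\langle g_z,\eta\rangle))\,\|\,\mathrm{Ber}(p_0)\big)\le2p_0\langle g_z,\eta\rangle^2\le2p_0t\|g_z\|_1 .$$
By the chain rule and (F.1), the divergence from the exact run to the modified run is at most $2tm=2\delta^2$. Pinsker's inequality bounds their total variation distance by $\delta$.

*Capping the number of users.* By (F.1), the exact run has at most $m/(p_0t)=2e^\varepsilon m^2/\delta^2$ non-light proposals in expectation. Abort before this count exceeds $2e^\varepsilon m^2/\delta^3$. By Markov's inequality, this changes the output of the exact run with probability at most $\delta$.

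Applying the same abort rule to both runs cannot increase their distance. The modified run with this rule is therefore the required protocol, with total error at most $2\delta$. ∎
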